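# ON CONVERGENT DISCRETE ADJOINTS FOR A POLYHEDRAL SWEEPING PROCESS COUPLED WITH AN ORDINARY DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled sweeping process over a polyhedron with fixed normals and Lipschitz moving right-hand sides, coupled with a differential equation. Polyhedral friction laws are admitted as well. The remaining data are continuously differentiable, the controls are bounded and measurable, and the system is discretized by the catching-up scheme on a uniform grid.

The exact derivative of the discretized objective may be wrong by an amount which does not vanish with the step size. We show that the backward recursion alone can repair this. If the Jacobian of the projection is averaged over the segment joining two consecutive predictor points, then the discrete adjoint yields in the limit the derivative of the original objective, at almost every point of every finite-dimensional affine family of controls. No smoothing, switch detection, transversality, finiteness of switching or constraint qualification is needed. For sweeping by a fixed polyhedron with interior points, the unmodified recursion of Adam and Outrata has this property for all data if and only if the polyhedron is non-obtuse.

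*2020 Mathematics Subject Classification.* Primary: 49M25, 49K40; Secondary: 34A60, 49J52.

*Key words and phrases.* Optimal control, sweeping process, catching-up scheme, discrete adjoint, sensitivity, dry friction.

## 1. Introduction

This paper is concerned with the computation of gradients in optimal control problems governed by the system

$$-\dot z(t)+R\dot y(t)\in \mathrm N_{Z(t)}(z(t)),\qquad \dot y(t)=f(t,y(t),z(t))+Bu(t),\qquad t\in[0,T]\text{ a.e.},\tag{1}$$

where $Z(t)$ is a convex polyhedron, $\mathrm N$ is the normal cone and $u$ is the control. The inclusion is a sweeping process in the sense of Moreau [13]. It arises in elastoplasticity, hysteresis and fluid models of queues. Necessary optimality conditions for the coupled system, with a fixed smooth set, go back to Brokate and Krejčí [6]. For recent work on optimality conditions and on penalty methods see [7] and [14].

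Adam and Outrata [1] proposed to solve such problems without smoothing. They discretize (1) by the catching-up scheme and prove that global solutions of the discretized problems accumulate at global solutions of the original one. They then pass to a nonsmooth optimization method the output of a backward recursion, in which the adjoint variable is projected at each step onto the direction space of the current face. Their analysis concerns whether this output is a subgradient of the *discretized* objective. It leaves open whether it approximates the gradient of the *original* objective.

There is good reason for doubt. Stewart and Anitescu [20] showed, for differential equations with friction-type discontinuities, that differentiating a simulation produces errors independent of the step size. Two remedies are in use. One smooths the dynamics and takes steps much smaller than the smoothing parameter [20]. The other locates the switching times, as in time-of-impact corrections [10] and in finite elements with switch detection [15], [16], [17]. Both change the forward simulation, and the convergence proofs for sensitivities in [15], [16], [20] treat isolated regular switches. A trajectory of (1), however, may switch infinitely often, graze the boundary or meet several facets at once. Brokate and Christof [5] proved that the solution operator of the sweeping process is directionally differentiable everywhere if and only if the polyhedron is non-obtuse.

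We have two goals. The first is to show that the forward simulation need not be changed at all. Write one step, for a fixed set, as $x_{j+1}=P(\hat x_j)$, where $\hat x_j$ is the explicit Euler predictor and $P$ is the projection. Let $\Pi(\hat x)$ be the projector onto the direction space of the smallest face containing $P(\hat x)$. The recursion of [1] uses $\Pi(\hat x_j)$. We replace it by

$$M_j=\int_0^1\Pi\big((1-\alpha)\hat x_{j-1}+\alpha\hat x_j\big)\,d\alpha .\tag{2}$$

The result is no longer the derivative of the discretized objective. Nevertheless, it converges to the derivative of the original objective at almost every point of every line of bounded controls (Theorem 5.1). For almost every control with respect to suitable Gaussian measures, the whole gradient converges in $L^q$, $q<\infty$ (Theorem 5.4). We assume $\mathcal C^1$ data, a uniform grid, and a polyhedron with fixed normals and Lipschitz right-hand sides. The normal cone may be replaced by the subdifferential of a polyhedral convex function, which covers scalar dry friction.

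The second goal is to decide when the correction is needed. For a fixed polyhedron with interior points, the recursion of [1] converges in the above sense for all data exactly when the polyhedron is non-obtuse (Theorem 5.5). This is the class found in [5] for a different question.

The reason behind (2) is as follows. At a transversal switch, the jump of the sensitivity is caused by a shift of the switching time. The classical saltation matrix [2] therefore maps the incoming velocity to the outgoing one. The matrices (2) do the same with the discrete velocities, by the fundamental theorem of calculus. Most of our work goes into proving that, for almost every control, this property is sufficient.

Mean value matrices are a classical device, due to Vol'pert [21] in the calculus of functions of bounded variation and to Roe [18] in the numerics of conservation laws. Our stability estimates rest on the finite length of orbits of projections onto finitely many subspaces, proved by Güntürk and Thao [9]. They are close to results of Meshulam [12] and of Krejčí and Vladimirov [11].

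Section 2 introduces the problem and both recursions, and Section 3 collects estimates for the scheme. In Section 4 we describe the sensitivity of the original process. Convergence is proved in Section 5. Section 6 contains two explicit examples, and three auxiliary lemmas are placed in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q$ and $\operatorname{var}$ for the total variation. Projectors are always orthogonal. The letter $C$ denotes constants which depend only on the data and on $L^\infty$ bounds for the controls involved.

## 2. The problem and its discrete adjoints

Fix vectors $a_1,\dots,a_m\in\mathbb R^n$ and a nonempty set $\mathcal E\subset\{1,\dots,m\}$. Put $\varepsilon_i=1$ for $i\in\mathcal E$ and $\varepsilon_i=0$ otherwise. For $\beta\in\mathbb R^m$ define

$$\psi_\beta(x):=\max_{i\in\mathcal E}\big(\langle a_i,x\rangle-\beta_i\big),\qquad Z_\beta:=\{x\mid\langle a_i,x\rangle\le\beta_i,\ i\notin\mathcal E\},$$

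and let $\varphi_\beta$ equal $\psi_\beta$ on $Z_\beta$ and $+\infty$ elsewhere. We study the system

$$\dot x(t)=g(t,x(t))+Gu(t)-\xi(t),\qquad \xi(t)\in\partial\varphi_{\beta(t)}(x(t))\ \text{ a.e.},\qquad x(0)=x_0,\tag{3}$$

with a constant matrix $G$, together with the objective

$$J(u):=\int_0^TL_1(t,x(t))\,dt+L_3(x(T)).$$

The control cost $\int L_2(u)\,dt$ of [1] does not involve the state and is omitted.

We speak of the *sweeping case* if $\mathcal E$ consists of one index $i$, with $a_i=0$ and $\beta_i=0$. Then $\partial\varphi_\beta=\mathrm N_{Z_\beta}$. System (1) is the sweeping case with $x=(y,z)$, $g=(f,Rf)$, $G=(B,RB)$ and constraints acting on $z$ only.

The following assumptions are in force throughout.

- $(H1)$: $\beta:[0,T]\to\mathbb R^m$ is Lipschitz continuous, $Z_{\beta(t)}\ne\emptyset$ for all $t$, and $x_0\in Z_{\beta(0)}$.
- $(A1)$: $g$ is $\mathcal C^1$ on $\mathbb R\times\mathbb R^n$ and $|g(t,x)|\le C(1+|x|)$.
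- $(A2)$: $L_1$ and $L_3$ are $\mathcal C^1$.

The *slacks* $r_i(x,\beta):=\beta_i+\varepsilon_i\psi_\beta(x)-\langle a_i,x\rangle$ are Lipschitz continuous, and nonnegative for $x\in Z_\beta$. An index is *active* if its slack vanishes. The set $I(x,\beta)$ of active indices meets $\mathcal E$, and all index sets below are understood to do so. For $x\in Z_\beta$ we have

$$\partial\varphi_\beta(x)=\Big\{\sum_{i\in I(x,\beta)}\lambda_ia_i\ \Big|\ \lambda_i\ge0,\ \sum_{i\in I(x,\beta)}\varepsilon_i\lambda_i=1\Big\}.\tag{4}$$

By Carathéodory's theorem, an element $\xi$ of this set has multipliers with $|\lambda|\le C(1+|\xi|)$. To an index set $I$ we assign the subspace

$$K_I:=\{d\mid\exists\rho\in\mathbb R:\ \langle a_i,d\rangle=\varepsilon_i\rho\ \text{ for all }i\in I\}$$

and the projector $\Pi_I$ onto $K_I$. In the sweeping case, $K_{I(x,\beta)}$ is the direction space of the smallest face containing $x$.

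Let $h=T/k$ and $t_j=jh$, and let $u_j$ be the mean of $u$ over $[t_j,t_{j+1}]$. Denote by $P(\hat x,\beta)$ the unique $x$ with $\hat x-x\in h\,\partial\varphi_\beta(x)$. In the sweeping case this is the projection onto $Z_\beta$. The scheme reads

$$F_j=g(t_j,x_j)+Gu_j,\qquad \hat x_j=x_j+hF_j,\qquad x_{j+1}=P(\hat x_j,\beta(t_{j+1})).\tag{5}$$

We put $V_j:=(x_{j+1}-x_j)/h$ and $\xi_j:=F_j-V_j$.

For $j\ge1$ consider the *$j$-th segment*

$$(1-\alpha)\big(\hat x_{j-1},\beta(t_j)\big)+\alpha\big(\hat x_j,\beta(t_{j+1})\big),\qquad\alpha\in[0,1].$$

If $(\hat x,\beta)$ is its point with parameter $\alpha$, set $I_j(\alpha):=I(P(\hat x,\beta),\beta)$. For $j\ge0$ write $I_j:=I(x_{j+1},\beta(t_{j+1}))$. We compare two choices of matrices:

$$\text{standard: }\ M_j=\Pi_{I_j},\qquad\qquad\text{averaged: }\ M_j=\int_0^1\Pi_{I_j(\alpha)}\,d\alpha,\tag{6}$$

with $M_0=\Pi_{I_0}$ in both cases. With $A_j:=\nabla_xg(t_j,x_j)$, the adjoint recursion is

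$$p_k=\nabla L_3(x_k),\qquad q_j=M_jp_{j+1},\qquad p_j=q_j+h\big(A_j^Tq_j+\nabla_xL_1(t_j,x_j)\big).\tag{7}$$

The *computed gradient* $D^k(u)$ is the step function equal to $G^Tq_j$ on $[t_j,t_{j+1})$.

For a direction $v\in L^\infty$ with means $v_j$, define the discrete sensitivities by

$$W_0=0,\qquad W_{j+1}=M_j\big(W_j+h(A_jW_j+Gv_j)\big).\tag{8}$$

Since $M_j$ is symmetric, summation by parts gives

$$\int_0^T\langle D^k(u),v\rangle\,dt=\sum_{j=0}^{k-1}h\langle\nabla_xL_1(t_j,x_j),W_j\rangle+\langle\nabla L_3(x_k),W_k\rangle.\tag{9}$$

**Remark 1.** For system (1), scheme (5) is that of [1]. With the standard matrices, (7) is the algorithm following [1, Lemma 4.7]: our $q_{j-1}$ is the pair $(p_j-R^Tq_j,\,q_j)$ in the notation used there.

**Remark 2.** If $I_{j-1}=I_j$, then interpolation of the points and multipliers shows that $I_j(\alpha)=I_j$ for all $\alpha$. So the two choices differ only at steps where the active set changes. At such a step the integral is a finite sum. Its terms are the active sets visited by a parametric active set method [8] warm-started from the previous step.

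## 3. Basic properties of the scheme

We begin with the structure of $P$.

**Lemma 3.1.** *For every index set $I$ there are a vector $\zeta_I$ and a linear map $\Lambda_I:\mathbb R^m\to K_I^\perp$, independent of $h$, with the following properties.*

1. *If $\xi=\sum_{i\in I}\lambda_ia_i$ and $\sum_{i\in I}\varepsilon_i\lambda_i=1$, then $\Pi_I\xi=\zeta_I$.*
2. *If $\langle a_i,c\rangle-\varepsilon_i\rho=\beta_i$ for all $i\in I$ and some $\rho$, then $c=\Pi_Ic+\Lambda_I\beta$.*
3. *Let $(\hat x(\alpha),\beta(\alpha))$, $\alpha\in[0,1]$, be a segment with $Z_{\beta(0)}$ and $Z_{\beta(1)}$ nonempty. Then $x(\alpha):=P(\hat x(\alpha),\beta(\alpha))$ is continuous and piecewise affine, its active set $I(\alpha)$ is piecewise constant, and except at finitely many points*
$$x'=\Pi_{I(\alpha)}\hat x'+\Lambda_{I(\alpha)}\beta'.$$

*Proof.* For $d\in K_I$, the product $\langle\xi,d\rangle$ is the number $\rho$ from the definition of $K_I$, whatever $\lambda$ is. This proves the first statement.

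In the second statement, two vectors $c$ belonging to the same $\beta$ differ by an element of $K_I$. Hence $\beta\mapsto c-\Pi_Ic$ is a well-defined linear map on a subspace of $\mathbb R^m$, and we extend it linearly.

The set of $\beta$ with $Z_\beta\neq\emptyset$ is convex, and by (4) the graph of $P$ is a finite union of polyhedra. So $[0,1]$ is covered by finitely many closed intervals on which $x(\alpha)$ is affine. The slacks are then piecewise affine, and $I(\alpha)$ is piecewise constant. Where $I(\alpha)=I$, the first two statements give

$$x=\Pi_I\hat x+\Lambda_I\beta-h\zeta_I,\tag{10}$$

and it remains to differentiate. □

In particular, $P$ is Lipschitz continuous uniformly in $h$. Integration over the $j$-th segment yields the identity on which the method rests:

$$V_j=\int_0^1\Big[\Pi_{I_j(\alpha)}\big(V_{j-1}+F_j-F_{j-1}\big)+\Lambda_{I_j(\alpha)}\frac{\beta(t_{j+1})-\beta(t_j)}h\Big]d\alpha.\tag{11}$$

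Let $\kappa$ be the constant of Lemma A.1 for the family of all subspaces $K_I$.

**Lemma 3.2.** *Let*

$$d_{j+1}=\int_0^1\big[Q_j(\alpha)(d_j+e_j)+n_j(\alpha)\big]d\alpha,\qquad j=0,\dots,N-1,$$

*where $Q_j$ and $n_j$ are step functions, $Q_j(\alpha)$ is one of the $\Pi_I$, $Q_j(\alpha)n_j(\alpha)=0$ and $|n_j(\alpha)|\le\delta$. Put $e:=\sum_j|e_j|$. Then*

$$|d_N|\le|d_0|+e+\kappa\delta.\tag{12}$$

*If $\delta=0$, then also*

$$\sum_j|d_{j+1}-d_j|\le\kappa\big(|d_0|^2-|d_N|^2+2e|d_N|\big)^{1/2}+(\kappa+1)e.\tag{13}$$

*Proof.* Choose the $\alpha_j$ independent and uniformly distributed in $[0,1]$, and abbreviate $Q_j=Q_j(\alpha_j)$, $n_j=n_j(\alpha_j)$. Then $d_j$ is the expectation of the solution of $X_{j+1}=Q_j(X_j+e_j)+n_j$, $X_0=d_0$. By linearity we may treat the contributions of $n_j$, $e_j$ and $d_0$ separately.

For a unit vector $y_N$ put $y_j=Q_jy_{j+1}$. The contribution of the $n_j$ to $\langle y_N,X_N\rangle$ is

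$$\sum_j\langle y_{j+1},n_j\rangle=\sum_j\langle y_{j+1}-y_j,n_j\rangle\le\kappa\delta$$

by Lemma A.1. Each $e_j$ contributes a sequence with norms at most $|e_j|$ and length at most $(\kappa+1)|e_j|$. The contribution of $d_0$ has norm at most $|d_0|$. This proves (12).

Let $d_j^\circ$ be the expected contribution of $d_0$. By Lemma A.1 and Jensen's inequality, its length is at most $\kappa(|d_0|^2-|d_N^\circ|^2)^{1/2}$. If $\delta=0$, then $|d_N-d_N^\circ|\le e$, so that $|d_N^\circ|^2\ge|d_N|^2-2e|d_N|$. This gives (13). □

The next lemma is a form of the Lipschitz stability of polyhedral Skorokhod maps, compare [11].

**Lemma 3.3.** *For every $u\in L^\infty$, system (3) has a unique Lipschitz solution $x$. One has $\|\dot x\|_\infty\le C$ and*

$$\max_j|x_j-x(t_j)|\le Ch.\tag{14}$$

*The step functions with values $\xi_j$ converge weakly\* to $\xi$. Solutions for two controls satisfy $\|x-\tilde x\|_\infty\le C\|u-\tilde u\|_1$.*

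*Proof.* If $i\in\mathcal E$ is active at $x_j$, then $x_j=P(x_j+ha_i,\beta(t_j))$. The Lipschitz continuity of $P$ gives $|V_j|\le C(1+|x_j|)$. Hence $x_j$, $V_j$, $\xi_j$ and suitable multipliers in (4) are bounded.

Along a subsequence, the piecewise linear interpolants converge uniformly and the multipliers converge weakly\*. The relations $r_i\ge0$, $\lambda_i\ge0$, $\lambda_ir_i=0$ and $\sum\varepsilon_i\lambda_i=1$ pass to the limit, so the limit solves (3). Uniqueness and the last estimate follow from the monotonicity of $\partial\varphi_\beta$ and Gronwall's lemma. Uniqueness also gives convergence of the whole sequence.

To prove (14), fix $j$ and define $\tilde\beta$ as follows. If $i$ is active for the exact solution somewhere in $[t_j,t_{j+1}]$, put $\tilde\beta_i=\beta_i(t_{j+1})-r_i(x(t_{j+1}),\beta(t_{j+1}))$. Otherwise put $\tilde\beta_i=\beta_i(t_{j+1})$. Then $|\tilde\beta-\beta(t_{j+1})|\le Ch$, we have $x(t_{j+1})\in Z_{\tilde\beta}$, and all indices of the first kind are active at $(x(t_{j+1}),\tilde\beta)$. Thus the mean of $\xi$ over the step belongs to $\partial\varphi_{\tilde\beta}(x(t_{j+1}))$, which means that

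$$x(t_{j+1})=P\Big(x(t_j)+\int_{t_j}^{t_{j+1}}[g(t,x)+Gu]\,dt,\ \tilde\beta\Big).$$

By Lemma 3.1, the errors $d_j=x(t_j)-x_j$ satisfy the hypothesis of Lemma 3.2 with $|e_j|\le Ch(|d_j|+h)$ and $\delta\le Ch$. Now (12) and the discrete Gronwall lemma give (14). □

**Remark 3.** Along a line $u+\theta v$, the points $\hat x_j$ and $x_{j+1}$ are locally Lipschitz in $\theta$. They satisfy (10) on each of the sets $\{\theta\mid I_j=I\}$, and these sets have only countably many isolated points. Hence $\partial_\theta x_{j+1}=\Pi_{I_j}\partial_\theta\hat x_j$ for almost every $\theta$. With the standard matrices, (9) is therefore the exact derivative of the discretized objective for almost every $\theta$.

## 4. Sensitivity of the original process

Fix $u,v\in L^\infty$ and let $\theta$ range over a bounded open interval. To avoid a separate discussion of the final time, we extend $u$ and $v$ by zero, and $\beta$ by a constant, to $[0,T+1]$. Let $x_\theta$ and $\xi_\theta$ correspond to the control $u+\theta v$. For a given $\theta$ write

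$$I(t):=I(x_\theta(t),\beta(t)),\qquad w_\sigma:=\frac{x_{\theta+\sigma}-x_\theta}{\sigma},\quad\sigma\ne0 .$$

The functions $w_\sigma$ are uniformly bounded by Lemma 3.3. We will often use that at points close to $(x_\theta(t),\beta(t))$ only indices from $I(t)$ can be active.

**Lemma 4.1.** *For $s<t$ one has*

$$\operatorname{var}(w_\sigma;[s,t])\le C\big(|w_\sigma(s)|^2-|w_\sigma(t)|^2+C(t-s)\big)^{1/2}.\tag{15}$$

*If only indices from $I$ are active for $x_\theta$ and $x_{\theta+\sigma}$ on $[s,t]$, then*

$$|w_\sigma(t)-d|\le|w_\sigma(s)-d|+C(t-s)\qquad\text{for all }d\in K_I.\tag{16}$$

*Proof.* By Lemma 3.1, the difference quotients of the two discrete trajectories satisfy the hypothesis of Lemma 3.2 with $\delta=0$ and $|e_j|\le Ch$. Letting $k\to\infty$ in (13) and enlarging the constants, we obtain (15).

In the second situation, $\langle\xi_{\theta+\sigma}-\xi_\theta,d\rangle=0$ by Lemma 3.1. Monotonicity then gives $\frac{d}{dt}|w_\sigma-d|^2\le 2C|w_\sigma-d|$, which implies (16). □

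Let $\mathcal D$ be a countable dense subset of $[0,T+1]$ containing $0$ and $T$. For almost every $\theta$, the limit $w(t):=\lim_{\sigma\to0}w_\sigma(t)$ exists for all $t\in\mathcal D$. We consider only such $\theta$.

By (15), $w$ has bounded variation on $\mathcal D$, and so it has one-sided limits $w(t\pm)$ at every $t\in[0,T]$. Here we put $w(0-)=0$. Applying (15) to small intervals around $t$ with endpoints in $\mathcal D$, we get

$$\limsup_{(t',\sigma)\to(t,0)}|w_\sigma(t')-w(t-)|\le\eta(t):=C\big(|w(t-)|^2-|w(t+)|^2\big)^{1/2}.\tag{17}$$

We call $t\in[0,T]$ a *jump time* if $w(t-)\ne w(t+)$. There are at most countably many jump times. At any other time, $w_\sigma(t)$ converges to the common value, which we denote by $w(t)$.

**Lemma 4.2.** *For every $t\in[0,T]$ one has*

$$\operatorname{dist}\big(w(t-),K_{I(t)}\big)\le C\sqrt{\eta(t)}.$$

*Moreover, $t$ is a jump time if and only if $w(t-)\notin K_{I(t)}$.*

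*Proof.* Put $d=w(t-)$ and take $\eta\in(\eta(t),\eta(t)+1)$. For small $\sigma>0$ we have $|w_{\pm\sigma}-d|\le\eta$ on the interval $[t,t+\sigma\sqrt\eta]$. Since both points $x_{\theta\pm\sigma}(t)$ lie in $Z_{\beta(t)}$, it follows that $|\langle a_i,d\rangle|\le C\eta$ for $i\in I(t)\setminus\mathcal E$.

Let $\rho_+$ and $\rho_-$ be the maximum and the minimum of $\langle a_i,d\rangle$ over $I(t)\cap\mathcal E$. On the above interval,

$$x_{\theta\pm\sigma}=x_\theta(t)\pm\sigma d+O(\sigma\sqrt\eta),\qquad\beta=\beta(t)+O(\sigma\sqrt\eta).$$

So every $i\in\mathcal E$ which is active there for $x_{\theta\pm\sigma}$ satisfies $\langle a_i,d\rangle=\rho_\pm+O(\sqrt\eta)$. As the multipliers are bounded, $\langle\xi_{\theta\pm\sigma},d\rangle=\rho_\pm+O(\sqrt\eta)$.

The function $\langle x_{\theta+\sigma}-x_{\theta-\sigma},d\rangle$ therefore has derivative $-(\rho_+-\rho_-)+O(\sqrt\eta)+O(\sigma)$ on an interval of length $\sigma\sqrt\eta$. On the other hand, it varies there by at most $4\sigma\eta|d|$. Hence $\rho_+-\rho_-\le C\sqrt\eta$. We have shown that $|\langle a_i,d\rangle-\varepsilon_i\rho_+|\le C\sqrt\eta$ for all $i\in I(t)$, and the estimate follows.

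If $t$ is not a jump time, then $\eta(t)=0$ and so $d\in K_{I(t)}$. Conversely, if $d\in K_{I(t)}$, then (16) on small intervals around $t$ gives $w(t+)=d$. □

In particular, $0$ is not a jump time. We now show that, for almost every $\theta$, every jump comes from a shift of the switching time. In other words, the saltation formula holds without any assumption on the trajectory.

**Theorem 4.3.** *For almost every $\theta$, every jump time $t_0$ has the following properties.*

1. *$t_0<T$, and $t_0$ is a Lebesgue point of $u$, $v$ and $\dot\beta$.*
2. *There are $c\in\mathbb R^n$ and $\rho\in\mathbb R$ with $\langle a_i,c\rangle-\varepsilon_i\rho=\dot\beta_i(t_0)$ for all $i\in I(t_0)$.*
3. *The trajectory $x_\theta$ has one-sided derivatives $c+b^\pm$ at $t_0$, and $w(t_0\pm)=-\tau'b^\pm$ for some number $\tau'\ne0$.*
4. *There are index sets $I^\pm$ with $b^\pm\in K_{I^\pm}$ and numbers $c_0,\delta_0>0$ such that*
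$$r_i(x_\theta(t),\beta(t))\ge c_0|t-t_0|\qquad\text{for }i\notin I^\pm,\quad 0<\pm(t-t_0)\le\delta_0.\tag{18}$$

*Proof.* We will represent $t_0$ as the value at $\theta$ of one of countably many functions which are defined independently of $\theta$. This allows us to discard null sets attached to these functions.

*Step 1: the indices active before $t_0$.* Put $d=w(t_0-)$. As $t\uparrow t_0$, we have $w(t\pm)\to d$ and $\eta(t)\to0$. There are only finitely many subspaces $K_I$, so Lemma 4.2 provides $t_1\in\mathcal D$, $t_1<t_0$, such that

$$I(t)\subset I(t_0)\quad\text{and}\quad d\in K_{I(t)}\qquad\text{for }t\in[t_1,t_0).$$

The common value of $\langle a_i,d\rangle$ over $i\in I(t)\cap\mathcal E$ is locally constant on $[t_1,t_0)$, and hence equal to a constant $\rho_0$. Put

$$I^*:=\{i\in I(t_0)\mid\langle a_i,d\rangle=\varepsilon_i\rho_0\}.$$

Then $I(t)\subset I^*$ on $[t_1,t_0)$ and $d\in K_{I^*}$. Since $t_0$ is a jump time, Lemma 4.2 gives an index $l\in I(t_0)\setminus I^*$.

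*Step 2: a hitting time.* For every parameter $\theta'$, let $\tilde x_{\theta'}$ solve on $[t_1,T+1]$ the system (3) in which only the indices from $I^*$ are kept, with $\tilde x_{\theta'}(t_1)=x_{\theta'}(t_1)$. Put

$$\tilde\psi(t,\theta'):=\max_{i\in I^*\cap\mathcal E}\big(\langle a_i,\tilde x_{\theta'}(t)\rangle-\beta_i(t)\big),\qquad\tilde r_i(t,\theta'):=\beta_i(t)+\varepsilon_i\tilde\psi(t,\theta')-\langle a_i,\tilde x_{\theta'}(t)\rangle,$$

the latter for all $i=1,\dots,m$. Let $\tau(\theta')$ be the first time $t\ge t_1$ with $\tilde r_l(t,\theta')\le0$, or $T+1$ if there is none. These objects depend only on the triple $(t_1,I^*,l)$, which ranges over a countable set.

By uniqueness, $\tilde x_\theta=x_\theta$ on $[t_1,t_0]$, so that $\tau(\theta)=t_0$. Likewise, for each $t<t_0$ we have $\tilde x_{\theta'}=x_{\theta'}$ on $[t_1,t]$ if $\theta'$ is close to $\theta$. Apply (16) to the reduced system, starting from points of $\mathcal D$ which increase to $t_0$. Since $d\in K_{I^*}$, we obtain

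$$\frac{\tilde x_{\theta+\sigma}(t)-\tilde x_\theta(t)}\sigma\to d\qquad\text{as }(t,\sigma)\to(t_0,0).\tag{19}$$

Consequently, in the same limit,

$$\tilde r_l(t,\theta+\sigma)=\tilde r_l(t,\theta)+\sigma(\omega+o(1)),\qquad\omega:=\varepsilon_l\rho_0-\langle a_l,d\rangle\ne0 .$$

The function $\tilde r_l(\cdot,\theta)$ is Lipschitz, positive on $[t_1,t_0)$ and zero at $t_0$. Hence there is $c_1>0$ such that the following holds for small $|\sigma|$. If $\sigma\omega<0$, then $\tilde r_l(t_0-c_1|\sigma|,\theta+\sigma)<0$. If $\sigma\omega>0$, then $\tilde r_l(\cdot,\theta+\sigma)>0$ on $[t_1,t_0+c_1|\sigma|]$; here we use the expansion near $t_0$ and continuity away from it. In both cases

$$\operatorname{sign}(\omega)\,\frac{\tau(\theta+\sigma)-\tau(\theta)}\sigma\ge c_1.$$

By Lemma A.2, after discarding a null set of parameters for each triple, $\tau$ has a finite derivative $\tau'\ne0$ at $\theta$, and $\tau(\theta)$ avoids a prescribed null set of times. We prescribe $T$ together with the non-Lebesgue points of $u$, $v$ and $\dot\beta$. This proves statement 1.

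*Step 3: the incoming sensitivity.* The functions $Y(\theta'):=\tilde x_{\theta'}(\tau(\theta'))$ and $\Psi(\theta'):=\tilde\psi(\tau(\theta'),\theta')$ have bounded difference quotients at $\theta$. By Lemma A.2 we may assume that they are differentiable there.

For $i\in I(t_0)$, the function $\theta'\mapsto\tilde r_i(\tau(\theta'),\theta')$ vanishes at $\theta$. Discarding countably many parameters, we may assume that this zero is not isolated. Its derivative is then zero:

$$\dot\beta_i(t_0)\tau'+\varepsilon_i\Psi'(\theta)-\langle a_i,Y'(\theta)\rangle=0 .$$

Statement 2 follows with $c=Y'(\theta)/\tau'$ and $\rho=\Psi'(\theta)/\tau'$. By (19),

$$Y(\theta+\sigma)-Y(\theta)=\tilde x_\theta(t_0+\tau'\sigma)-\tilde x_\theta(t_0)+\sigma d+o(\sigma).$$

So $\tilde x_\theta$ is differentiable at $t_0$, with derivative $c+b^-$, where $b^-:=-d/\tau'$. This is the left derivative of $x_\theta$.

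*Step 4: the outgoing sensitivity.* For $\sigma>0$ and $\iota\in\{0,1\}$ put

$$X_\iota^\sigma(s):=\frac{x_{\theta+\iota\sigma}(t_0+\sigma s)-x_\theta(t_0)}\sigma-sc .$$

These functions are uniformly Lipschitz and bounded at $s=0$. Along a sequence $\sigma\downarrow0$ they converge, locally uniformly on $\mathbb R$, to functions $X_0$ and $X_1$.

Let $\varphi^0$ be the function $\varphi_\beta$ built from the indices $I(t_0)$ with $\beta=0$. By statement 2, the slacks with $i\in I(t_0)$, divided by $\sigma$, converge to the slacks of $\varphi^0$ at $X_\iota(s)$. Passing to weak\* limits of the multipliers as in Lemma 3.3 and using statement 1, we see that $X_0$ and $X_1$ solve

$$\dot X\in\bar F-c-\partial\varphi^0(X),\qquad \bar F:=g(t_0,x_\theta(t_0))+G(u(t_0)+\theta v(t_0)).$$

This inclusion is autonomous, has unique forward solutions and is invariant under $X\mapsto X(\lambda\,\cdot)/\lambda$ for $\lambda>0$. As $X_0(0)=0$, we get $X_0(s)=sb^+$ for $s\ge0$, with $b^+$ independent of the chosen sequence. So $x_\theta$ has the right derivative $c+b^+$. By Step 3, $X_0(s)=sb^-$ for $s\le0$.

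Let $I^\pm$ be the active set of $\varphi^0$ at $X_0(\pm1)=\pm b^\pm$. Then $b^\pm\in K_{I^\pm}$, and the convergence of the rescaled slacks gives (18). Since $\|x_{\theta+\sigma}-x_\theta\|_\infty\le C\sigma$, there is $N_0$ such that only indices from $I^\pm$ are active for $x_\theta$ and $x_{\theta+\sigma}$ when $N_0\sigma\le\pm(t-t_0)\le\delta_0$.

Fix $s\le-N_0$ and apply (16) with $I^-$ on $[t,t_0+\sigma s]$, where $t\in\mathcal D$. Letting $\sigma\downarrow0$ and then $t\uparrow t_0$, we obtain $X_1(s)-X_0(s)=d=-\tau'b^-$. Hence $X_1(s)=X_0(s-\tau')$ for all sufficiently negative $s$, and by uniqueness for all $s$.

For a fixed $s\ge\max\{N_0,|\tau'|\}$, this means that $w_\sigma(t_0+\sigma s)\to-\tau'b^+$. Finally, apply (16) with $I^+$ on $[t_0+\sigma s,t]$, let $\sigma\downarrow0$ and then let $t\downarrow t_0$ in $\mathcal D$. This gives $w(t_0+)=-\tau'b^+$. □

## 5. Convergence of the discrete adjoints

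Let $W^k$ be the step function equal to $W_j$ on $[t_j,t_{j+1})$, with $W^k(T)=W_k$. It is computed from (8) at the control $u+\theta v$.

**Theorem 5.1.** *Let $(H1)$, $(A1)$ and $(A2)$ hold, let $u,v\in L^\infty$, and use the averaged matrices. Then for almost every $\theta\in\mathbb R$ one has*

$$W^k(t)\to\partial_\theta x_\theta(t)$$

*for $t=T$ and for all $t\in[0,T]$ outside a countable set, and*

$$\lim_{k\to\infty}\int_0^T\langle D^k(u+\theta v),v\rangle\,dt=\frac{d}{d\theta}J(u+\theta v).\tag{20}$$

*Proof.* Consider the countably many functions

$$\theta'\mapsto\int_s^tQ\big(\xi_{\theta'}(t')-\zeta_I\big)\,dt',\tag{21}$$

where $s,t\in\mathcal D$, $I$ is an index set and $Q$ is the projector onto an intersection of some of the subspaces $K_{I'}$. Fix $\theta$ for which Theorem 4.3 holds and which is not an isolated zero of any of these functions. Put $A(t):=\nabla_xg(t,x_\theta(t))$.

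By Gronwall's lemma and (13), the functions $W^k$ are uniformly bounded and have uniformly bounded variation. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a function $W$ of bounded variation. It suffices to show that $W(t)=w(t)$ whenever $t$ is not a jump time. Indeed, $T$ is not a jump time, and (20) then follows from (9) and dominated convergence.

Define vector measures $\nu$ and $\bar\nu$ on $(0,T)$ by

$$dw=(Aw+Gv)\,dt-d\nu,\qquad dW=(AW+Gv)\,dt-d\bar\nu .$$

Differentiating the integrated form of (3), we find for $s<t\le T$ in $\mathcal D$ that

$$w(t)-w(s)=\int_s^t(Aw+Gv)\,dt'-\frac{d}{d\theta}\int_s^t\xi_\theta\,dt'.\tag{22}$$

We denote the nonatomic part of a measure by the superscript $\mathrm{na}$. Recall that $(d|X|^2)^{\mathrm{na}}=2\langle X,(dX)^{\mathrm{na}}\rangle$ for $X$ of bounded variation [3, Theorem 3.96].

By (14), on the $j$-th segment the pair $(P(\hat x,\beta),\beta)$ stays within $Ch$ of $(x_\theta(t_j),\beta(t_j))$. Suppose that $I(\cdot)\subset I$ on a compact interval. For large $k$, the steps in this interval then satisfy

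$$\Pi_IM_j=M_j\Pi_I=\Pi_I,\tag{23}$$

and $\Pi_I\xi_{\theta'}=\zeta_I$ there for $\theta'$ near $\theta$. By (8) and (22), the measures $\Pi_I\bar\nu$ and $\Pi_I\nu$ vanish in the interior of the interval.

Every $t\in(0,T)$ is interior to such an interval with $I=I(t)$ and endpoints in $\mathcal D$. Therefore the densities $d\nu/d|\nu|$ and $d\bar\nu/d|\bar\nu|$ lie in $K_{I(t)}^\perp$, almost everywhere with respect to $|\nu|$ and $|\bar\nu|$, respectively. By Lemma 4.2, $w(t)\in K_{I(t)}$ outside a countable set. Thus

$$\langle w,d\nu^{\mathrm{na}}\rangle=\langle w,d\bar\nu^{\mathrm{na}}\rangle=0.\tag{24}$$

Since $\|M_j\|\le1$, recursion (8) yields in the limit $d|W|^2\le2\langle W,AW+Gv\rangle\,dt$. Taking nonatomic parts, we get

$$\langle W,d\bar\nu^{\mathrm{na}}\rangle\ge0.\tag{25}$$

So far the averaging has played no role. It enters through two facts, which are proved in Lemmas 5.2 and 5.3 below. With $\Delta:=W-w$, they read

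$$|\Delta(t+)|\le|\Delta(t-)|\quad\text{for all }t\in(0,T),\qquad\qquad\langle W,d\nu^{\mathrm{na}}\rangle=0.\tag{26}$$

By the first of them, the atoms of $d|\Delta|^2$ are nonpositive. By the second, together with (24) and (25),

$$(d|\Delta|^2)^{\mathrm{na}}=2\langle\Delta,A\Delta\rangle\,dt-2\langle W-w,d\bar\nu^{\mathrm{na}}-d\nu^{\mathrm{na}}\rangle\le C|\Delta|^2dt .$$

Moreover, $|W(t)|+|w(t)|\le Ct$, so $\Delta(0+)=0$. Gronwall's lemma gives $\Delta(t-)=0$ for all $t\in(0,T]$. If $t$ is not a jump time, then $w(t)\in K_{I(t)}$, and (8) with (23) yields $|W(t)-w(t)|\le|W(t-)-w(t)|=0$. □

In the next two lemmas we keep the notation of this proof.

**Lemma 5.2.** *For every $t_0\in(0,T)$ one has $|\Delta(t_0+)|\le|\Delta(t_0-)|$.*

*Proof.* By (8),

$$M_jd=d\quad\Longrightarrow\quad|W_{j+1}-d|\le|W_j-d|+Ch.\tag{27}$$

If $t_0$ is not a jump time, then by (23) this applies to $d=w(t_0)$ at all steps near $t_0$, and the assertion follows.

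Let $t_0$ be a jump time, with $c$, $b^\pm$, $\tau'$ and $\bar F$ as in Theorem 4.3 and its proof. Put $j_0:=\lfloor t_0/h\rfloor$ and $U_j:=V_j-c$. By (14) and (18) there is $N_0$, independent of $k$, such that

$$I_j(\alpha)\subset I^\pm\ \text{ and hence }\ M_jb^\pm=b^\pm,\qquad\text{if }\pm(j-j_0)\ge N_0,\ \ |t_j-t_0|\le\delta_0.\tag{28}$$

Now keep $l=j-j_0$ fixed and let $k\to\infty$. Since $t_0$ is a Lebesgue point, $F_j\to\bar F$ and $(\beta(t_{j+1})-\beta(t_j))/h\to\dot\beta(t_0)$. By Lemma 3.1, $c=\Pi_Ic+\Lambda_I\dot\beta(t_0)$ for all $I\subset I(t_0)$. Subtracting this from (11), we obtain

$$U_j=M_jU_{j-1}+o(1).\tag{29}$$

Along a further subsequence, $U_{j_0+l}\to U^\infty_l$ and $M_{j_0+l}\to M_l^\infty$ for all $l\in\mathbb Z$. The sequence $U_l^\infty$ is bounded and satisfies $U^\infty_l=M_l^\infty U_{l-1}^\infty$, where $M_l^\infty$ is a convex combination of the $\Pi_I$. By (13) it has finite length, and so it has limits as $l\to\pm\infty$.

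To identify these limits, note that $\sum_{l=0}^{N-1}U_{j_0+l}=(x_{j_0+N}-x_{j_0})/h-Nc$. By (14) and Theorem 4.3,

$$\Big|\sum_{l=0}^{N-1}U_l^\infty-Nb^+\Big|\le C\qquad\text{for all }N.$$

The same holds on the negative side with $b^-$. Therefore

$$\lim_{l\to\pm\infty}U_l^\infty=b^\pm.\tag{30}$$

Take $N\ge N_0$ and $s<t_0<t$ close to $t_0$. Between $s$ and the step $j_0-N$, use (27) with $d=-\tau'b^-=w(t_0-)$. For $|j-j_0|\le N$, relations (8) and (29) give

$$W_{j+1}+\tau'U_j=M_j\big(W_j+\tau'U_{j-1}\big)+o(1).$$

Between the step $j_0+N+1$ and $t$, use (27) with $d=-\tau'b^+=w(t_0+)$. In the limit $k\to\infty$ these three estimates combine to

$$|W(t)-w(t_0+)|\le|W(s)-w(t_0-)|+C(t-s)+|\tau'|\big(|U^\infty_{-N-1}-b^-|+|U^\infty_N-b^+|\big).$$

It remains to let $N\to\infty$, $s\uparrow t_0$ and $t\downarrow t_0$. □

**Lemma 5.3.** *One has $\langle W,d\nu^{\mathrm{na}}\rangle=0$.*

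*Proof.* Let $W$ be continuous at $t_0\in(0,T)$ and put $d=W(t_0)$. Let $Q$ be the projector onto the intersection of all $K_I$ which contain $d$. We claim that $Q\nu$ vanishes near $t_0$.

The claim implies the lemma. There are finitely many projectors $Q$ and countably many intervals with endpoints in $\mathcal D$. So at $|\nu|$-almost every continuity point $t_0$ of $W$, the density $d\nu/d|\nu|$ is annihilated by the corresponding $Q$. It is then orthogonal to $d=Qd$.

To prove the claim, choose $\gamma>0$ such that $\operatorname{dist}(d,K_I)\ge\gamma$ whenever $d\notin K_I$. Put $\hat W_j:=W_j+h(A_jW_j+Gv_j)$. Take a small interval $[s,t]$ around $t_0$. For large $k$, both $W^k(s)$ and $W^k(t)$ are close to $d$. By (13) we may therefore assume that

$$|W_j-d|<\gamma/2\quad\text{and}\quad|\hat W_j-d|<\gamma/2\qquad\text{for all steps in }[s,t].\tag{31}$$

Call $\alpha$ *bad* for the step $j$ if $d\notin K_{I_j(\alpha)}$, and *good* otherwise. Let $\mu_j$ be the measure of the set of bad $\alpha$. By Jensen's inequality and (31),

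$$|W_{j+1}|^2\le\int_0^1|\Pi_{I_j(\alpha)}\hat W_j|^2d\alpha\le|\hat W_j|^2-\frac{\gamma^2}4\mu_j .$$

Summing over the steps in $[s,t]$, we get

$$\sum_j\mu_j\le\frac4{\gamma^2}\big(|W^k(s)|^2-|W^k(t)|^2+C(t-s+h)\big).$$

The right-hand side is as small as we please if the interval is short and $k$ is large.

On the $j$-th segment put $\xi_j(\alpha):=(\hat x-P(\hat x,\beta))/h$. The segment has length at most $Ch$, so this is a piecewise affine path from $\xi_{j-1}$ to $\xi_j$ with speed at most $C$. For good $\alpha$ we have $Q=Q\Pi_{I_j(\alpha)}$, and hence $Q\xi_j(\alpha)=Q\zeta_{I_j(\alpha)}$ by Lemma 3.1. Thus $Q\xi_j(\cdot)$ is constant on each good piece, and its length is at most $C\mu_j$.

Choose the interval so short that $\sum_j\mu_j<1$ and that $C\sum_j\mu_j$ is smaller than every nonzero distance in the finite set $\{Q\zeta_I\}$. The paths $Q\xi_j(\cdot)$ join continuously. So they take one and the same value $Q\zeta_I$ at all good parameters of all steps. Every step has a good parameter, and therefore

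$$\sum_jh\,|Q\xi_j-Q\zeta_I|\le Ch\sum_j\mu_j\le Ch .$$

Along a subsequence, $I$ does not depend on $k$. By Lemma 3.3, $Q\xi_\theta=Q\zeta_I$ almost everywhere on $[s,t]$.

Hence the function (21) vanishes at $\theta$ for every subinterval with endpoints in $\mathcal D$. This zero is not isolated, so the derivative vanishes too. By (22), $Q\nu=0$ on $(s,t)$. □

We now pass from lines to full gradients.

**Theorem 5.4.** *Let $(H1)$, $(A1)$ and $(A2)$ hold and use the averaged matrices.*

1. *Let $u^0,\dots,u^N\in L^\infty$ and $u_\theta=u^0+\sum_{l=1}^N\theta_lu^l$. Then*
$$\Big(\int_0^T\langle D^k(u_\theta),u^l\rangle\,dt\Big)_{l=1}^N\to\nabla_\theta J(u_\theta)$$
*almost everywhere and in $L^q_{\mathrm{loc}}(\mathbb R^N)$ for every $q<\infty$.*
2. *Let $\mathcal U$ be a separable Banach space, continuously embedded in $L^\infty$ and dense in $L^1$, for instance $\mathcal C[0,T]$ or $W^{1,2}$. Fix a nondegenerate Gaussian measure on $\mathcal U$. Then for almost every $u\in\mathcal U$, the function $J:L^\infty\to\mathbb R$ is Gâteaux differentiable at $u$, its gradient is a function of bounded variation, and*
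$$\|D^k(u)-\nabla J(u)\|_q\to0\qquad\text{for every }q<\infty.$$

*Proof.* By Lemma 3.2, applied backwards to (7), the functions $D^k(u)$ and their variations are bounded by $C$. The map $D^k$ is Borel and $J$ is continuous. So for each $v$, the set $S_v$ of controls $u$ for which (20) fails at $\theta=0$ is Borel. By Theorem 5.1, it meets every line parallel to $v$ in a null set. The first statement now follows from the theorems of Fubini and Rademacher and from dominated convergence.

For the second, choose a countable subset $\mathcal V$ of the Cameron–Martin space which is dense in $\mathcal U$. Translations by multiples of $v\in\mathcal V$ preserve null sets [4]. By Fubini's theorem, almost every translate $S_v-\theta v$ is null, and hence $S_v$ is null.

Let $u$ lie outside all $S_v$, $v\in\mathcal V$. The sequence $D^k(u)$ is precompact in $L^q$. Each accumulation point $D$ has bounded variation and satisfies $\int\langle D,v\rangle\,dt=J'(u;v)$ for $v\in\mathcal V$. Since $\mathcal V$ is dense in $L^1$, the accumulation point is unique. The identity extends to all $v\in L^\infty$ because, by Lemma 3.3, $J$ is Lipschitz in the $L^1$ norm on bounded subsets of $L^\infty$. □

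It remains to determine when the averaging can be left out.

**Theorem 5.5.** *Consider the sweeping case and the standard matrices.*

1. *Let $(H1)$, $(A1)$ and $(A2)$ hold and let every $Z_{\beta(t)}$ have interior points. Suppose that the normals $a_i$, $i\notin\mathcal E$, are nonzero and satisfy*
$$\langle a_i,a_l\rangle\le0\qquad\text{for }i\ne l.\tag{32}$$
*Then the conclusions of Theorems 5.1 and 5.4 hold.*
2. *Let $Z$ be a fixed polyhedron with interior points whose outer facet normals violate (32). Then there are a system (1) over $Z$, with constant $f$ and a scalar control, and a linear terminal cost such that*
$$\liminf_{k\to\infty}\Big|\int_0^TD^k(\theta)\,dt-\frac{d}{d\theta}J(\theta)\Big|>0$$
*for every constant control $\theta$ in an open interval.*

*Proof.* The second statement is proved in Example 2 below. For the first, we only have to verify (26). The index in $\mathcal E$ plays no role and is dropped from all index sets. Note that $\zeta_I=0$ for all $I$.

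In Lemma 5.3 we now have $W_{j+1}\in K_{I_j}$. So (31) implies $d\in K_{I_j}$, and hence $Q\xi_j=0$, for the steps inside $[s,t]$. The rest of that proof is unchanged.

In Lemma 5.2, relations (27) and (28) remain valid. So does (30), which concerns only the forward trajectory. We replace $U_j$ by

$$\tilde U_j:=\Pi_{I_j}U_j=\Pi_{I_j}(F_j-c).$$

By (28), the limits of these vectors also satisfy (30). It remains to prove (29) for them. Since $F_{j+1}-F_j\to0$, this amounts to showing that, for $j-j_0$ fixed,

$$\Pi_{I_{j+1}}n_j\to0,\qquad\text{where }\ n_j:=(F_j-c)-\tilde U_j=\sum_{i\in I_j}\gamma_ia_i .$$

Let $\Gamma$ be the Gram matrix of $\{a_i\}_{i\in I_j}$. By Lemma A.3 it is invertible and $\Gamma^{-1}\ge0$ entrywise. Let $\lambda$ and $\lambda'$ be the multipliers of $\xi_j$ and $\xi_{j+1}$, extended by zero to all indices.

Each constraint $i\in I_j$ is active at $x_{j+1}$ and is satisfied at $x_j$ and $x_{j+2}$. Since $\langle a_i,c\rangle=\dot\beta_i(t_0)$, we get

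$$\langle a_i,U_j\rangle\ge-o(1),\qquad\langle a_i,U_{j+1}\rangle\le o(1).$$

Now $F_j-c=U_j+\xi_j=U_{j+1}+\xi_{j+1}+o(1)$. Take scalar products with $a_i$, $i\in I_j$, and use (32) for the indices outside $I_j$. This gives, componentwise,

$$\Gamma\lambda|_{I_j}-o(1)\le\Gamma\gamma\le\Gamma\lambda'|_{I_j}+o(1).$$

Multiplying by $\Gamma^{-1}$, we obtain $-o(1)\le\gamma_i\le\lambda_i'+o(1)$. Thus $\gamma_i=o(1)$ for $i\in I_j\setminus I_{j+1}$. The remaining terms of $n_j$ are annihilated by $\Pi_{I_{j+1}}$. □

## 6. Examples

In the following examples both recursions can be evaluated by hand. The first is of the type considered in [20].

**Example 1.** Consider dry friction, $\dot x\in u-\partial|x|$, with $x(0)=-1$, $T=1$, $J=x(1)$ and a constant control $\theta>1$. The trajectory crosses zero at $\tau=1/(\theta+1)$, where its speed drops from $\theta+1$ to $\theta-1$. Hence $J=(\theta-1)(1-\tau)$ and

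$$\frac{dJ}{d\theta}=1-\tau+\tau\,\frac{\theta-1}{\theta+1}.$$

The standard $M_j$ equals $0$ if $x_{j+1}=0$ and $1$ otherwise. So (9) equals $1-\tau+O(h)$ or $1$, according to whether some $x_j$ vanishes or not. Both values are wrong in the limit.

By (11), the averaged matrices are $M_j=V_j/V_{j-1}$. They differ from $1$ in at most two steps, which lie within $O(h)$ of $\tau$, and their product is $(\theta-1)/(\theta+1)$. So (9) is correct up to $O(h)$.

**Example 2.** Let $Z$ be as in the second part of Theorem 5.5. By Lemma A.3, two adjacent facets have unit normals with $\langle a_1,a_2\rangle=\cos\vartheta$, where $0<\vartheta<\pi/2$. Let $z^*$ be a relative interior point of their intersection. Define unit vectors $e'\perp a_1$ and $e''\perp a_2$ by

$$a_2=\cos\vartheta\,a_1+\sin\vartheta\,e',\qquad e''=\cos\vartheta\,e'-\sin\vartheta\,a_1 .$$

In (1) let $T=1$, let $R$ be the identity, and put

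$$f=\varrho\big(e'+\tfrac34\cot\vartheta\,a_1\big),\qquad B=a_2,\qquad z(0)=z^*-\tfrac\varrho2e',\qquad J=\langle e'',z(1)-z^*\rangle .$$

We take $\varrho>0$ so small that no other facet is reached, and a constant control $\theta$ with $|\theta|$ small relative to $\varrho$.

The trajectory slides along the first facet with speed $\varrho'=\varrho+\theta\sin\vartheta$ and reaches $z^*$ at $\tau=\varrho/(2\varrho')$. It continues along the second facet with speed $\varrho''=\frac14\varrho\cos\vartheta$. Thus $J=\varrho''(1-\tau)$ and

$$\frac{dJ}{d\theta}=\tau\sin\vartheta\cdot\frac{\varrho''}{\varrho'},\qquad\frac{\cos\vartheta}5\le\frac{\varrho''}{\varrho'}\le\frac{\cos\vartheta}3 .$$

On the first facet, the $z$-component of $W_j$ equals $t_j\sin\vartheta\,e'$. At the first step where the second constraint is active, the iterate lands either at $z^*$ or beyond it. In the former case the standard matrix maps $e'$ to $0$, and in the latter to $\cos\vartheta\,e''$. Afterwards only the second constraint is active, the source term $ha_2$ is annihilated, and the $z$-component stays constant. So (9) equals

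$$0\qquad\text{or}\qquad\tau\sin\vartheta\cos\vartheta+O(h).$$

The error is at least $\frac15\tau\sin\vartheta\cos\vartheta-O(h)$, which completes the proof of Theorem 5.5. By Remark 3, for almost every $\theta$ these wrong values are the exact derivatives of the discretized objective.

By (11), the product of the averaged matrices over the transition maps $\varrho'e'$ to $\varrho''e''$. The averaged recursion is therefore again correct up to $O(h)$.

**Remark 4.** We close with the limits of the results.

1. An exceptional set of controls cannot be avoided, since $J$ need not be differentiable. Minimizers may belong to this set, and we make no claim about convergence of stationary points or of a particular optimization method.
2. The error is $O(h)$ in both examples, but Theorems 5.1 and 5.4 give no rate.
3. The proofs use a uniform grid and finitely many fixed normals. Curved sets and rotating polyhedra are not covered.

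## Appendix A. Auxiliary lemmas

The finite length of the orbits in the first lemma is known from [9]. We include a proof of the form needed above.

**Lemma A.1.** *For every finite family of subspaces of $\mathbb R^n$ there is $\kappa$ with the following property. If $d_{j+1}=Q_jd_j$ for $j=0,\dots,N-1$, where each $Q_j$ is the projector onto a member of the family, then*

$$\sum_j|d_{j+1}-d_j|\le\kappa\big(|d_0|^2-|d_N|^2\big)^{1/2}.$$

*Proof.* We use induction on the number of subspaces. For one subspace, $\kappa=1$ works. Let $\kappa'$ serve all proper subfamilies. The component of $d_j$ in the intersection of the whole family does not change, so we may assume that this intersection is $\{0\}$.

Split the steps into consecutive minimal blocks in which every subspace occurs, followed possibly by one incomplete block. Let $y_b$ be the starting point of block $b$, and let $\Theta_b$ be the decrease of the squared norm in it. Without its last step, a block uses a proper subfamily. So its length is at most $(\kappa'+1)\sqrt{\Theta_b}$. This settles the case in which there is no complete block.

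A complete block visits every subspace, and the maximum of the distances to the subspaces is a norm. Hence $|y_b|\le C_1\sqrt{\Theta_b}$ for some $C_1>1$, and so $|y_{b+1}|^2\le(1-C_1^{-2})|y_b|^2$. The total length is then at most

$$(\kappa'+1)\sum_b|y_b|\le C_2|y_1|\le C_1C_2\sqrt{\Theta_1}.$$

Since $\Theta_1\le|d_0|^2-|d_N|^2$, the proof is complete. □

**Lemma A.2.** *Let $\tau$ be an arbitrary real function on an open interval.*

1. *At almost every point $\theta$ where the quotients $(\tau(\theta+\sigma)-\tau(\theta))/\sigma$ are bounded below as $\sigma\to0$, the function $\tau$ has a finite derivative. The same holds with "bounded above".*
2. *Let $\mathcal N$ be a null set. Then the points $\theta$ with $\tau(\theta)\in\mathcal N$ and $\liminf_{\sigma\to0}|\tau(\theta+\sigma)-\tau(\theta)|/|\sigma|>0$ form a null set.*

*Proof.* By the Denjoy–Young–Saks theorem [19, Chapter IX], at almost every point either $\tau$ has a finite derivative, or its two-sided upper and lower derivatives are $+\infty$ and $-\infty$. This gives the first statement.

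For the second, consider for $N\in\mathbb N$ the set of points $\theta$ with $|\tau(\theta')-\tau(\theta)|\ge|\theta'-\theta|/N$ whenever $|\theta'-\theta|\le1/N$. On its intersection with an interval of length $1/N$, the function $\tau$ has a Lipschitz inverse, and this inverse maps null sets to null sets. Countably many such intersections cover the set in question. □

The last lemma collects classical facts on non-obtuse polyhedra; see also [5, Section 2.3].

**Lemma A.3.** *Let $Z=\{x\mid\langle a_i,x\rangle\le\beta_i\}$ have interior points, with all $a_i\ne0$.*

1. *Under (32), the Gram matrix $\Gamma$ of the normals active at a point of $Z$ is invertible, and $\Gamma^{-1}\ge0$ entrywise.*
2. *If the description is irredundant and (32) holds for all pairs of adjacent facets, then it holds for all pairs.*

*Proof.* Let $x$ be the point in question and $x^\circ$ an interior point. Suppose that $\sum\gamma_ia_i=0$, and write $\gamma=\gamma^+-\gamma^-$. The vector $y=\sum\gamma_i^+a_i=\sum\gamma_i^-a_i$ satisfies $|y|^2=(\gamma^+)^T\Gamma\gamma^-\le0$, so $y=0$. Since $\langle a_i,x-x^\circ\rangle>0$ for all active $i$, we get $\gamma=0$. Thus $\Gamma$ is positive definite. If $\Gamma\gamma\ge0$, then

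$$0\le(\gamma^-)^T\Gamma\gamma\le-(\gamma^-)^T\Gamma\gamma^-,$$

and so $\gamma\ge0$. This proves the first statement.

For the second, let $i\ne l$ and take $x$ in facet $l$ but not in facet $i$. Choose $s>0$ such that $x'=x+sa_i$ lies in the hyperplane of facet $i$. By assumption, $x'$ satisfies the inequalities of all facets adjacent to facet $i$. These inequalities define facet $i$ within its hyperplane, so $x'\in Z$. Hence $\langle a_l,x'\rangle\le\beta_l=\langle a_l,x\rangle$, which means that $\langle a_l,a_i\rangle\le0$. □

## REFERENCES

[1] L. Adam and J. Outrata, On optimal control of a sweeping process coupled with an ordinary differential equation, *Discrete Contin. Dyn. Syst. Ser. B*, **19** (2014), 2709–2738.

[2] M. A. Aizerman and F. R. Gantmakher, On the stability of periodic motions, *J. Appl. Math. Mech.*, **22** (1958), 1065–1078.

[3] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

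[4] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[5] M. Brokate and C. Christof, Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740.

[6] M. Brokate and P. Krejčí, Optimal control of ODE systems involving a rate independent variational inequality, *Discrete Contin. Dyn. Syst. Ser. B*, **18** (2013), 331–348.

[7] T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.

[8] H. J. Ferreau, H. G. Bock and M. Diehl, An online active set strategy to overcome the limitations of explicit MPC, *Internat. J. Robust Nonlinear Control*, **18** (2008), 816–830.

[9] C. S. Güntürk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.

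[10] Y. Hu, L. Anderson, T.-M. Li, Q. Sun, N. Carr, J. Ragan-Kelley and F. Durand, DiffTaichi: Differentiable programming for physical simulation, in *International Conference on Learning Representations*, 2020.

[11] P. Krejčí and A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, *Z. Anal. Anwendungen*, **20** (2001), 817–844.

[12] R. Meshulam, On products of contractions, *Discrete Math.*, **154** (1996), 307–310.

[13] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations*, **26** (1977), 347–374.

[14] C. Nour, Optimal control of sweeping processes with nonsmooth moving sets: A numerical algorithm, arXiv:2606.04639.

[15] A. Nurkanović, A. Pozharskiy, J. Frey and M. Diehl, Finite elements with switch detection for numerical optimal control of nonsmooth dynamical systems with set-valued Heaviside step functions, arXiv:2307.03482.

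[16] A. Nurkanović, M. Sperl, S. Albrecht and M. Diehl, Finite elements with switch detection for direct optimal control of nonsmooth systems, arXiv:2205.05337.

[17] A. Pozharskiy, A. Nurkanović and M. Diehl, Finite elements with switch detection for numerical optimal control of projected dynamical systems, arXiv:2404.05367.

[18] P. L. Roe, Approximate Riemann solvers, parameter vectors, and difference schemes, *J. Comput. Phys.*, **43** (1981), 357–372.

[19] S. Saks, *Theory of the Integral*, 2nd edition, Monografie Matematyczne, Warsaw, 1937.

[20] D. E. Stewart and M. Anitescu, Optimal control of systems with discontinuous differential equations, *Numer. Math.*, **114** (2010), 653–695.

[21] A. I. Vol'pert, The spaces BV and quasilinear equations, *Math. USSR-Sb.*, **2** (1967), 225–267.
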